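# A Threshold at $2^z$ for Bicriteria $(k,z)$-Clustering on Incremental Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An $(\alpha,\beta)$-bicriteria solution for $(k,z)$-clustering has at most $\beta k$ centers and costs at most $\alpha$ times the optimum with $k$ centers. Cruciani, Forster, and Skarlatos [arXiv 2026] maintain an $(O(1),\operatorname{polylog} n)$-bicriteria solution under edge insertions in $n^{o(1)}$ amortized time. We study how far this can be improved, for constant $z$, polynomially bounded weights, and an oblivious adversary. The answer changes at the ratio $2^z$, which is $2$ for $k$-median and $4$ for $k$-means.

Our main results are two lower bounds for the ratio $2^z-\epsilon$. Unconditionally, it requires $\Omega(n^2/(\beta^4k))$ bits of memory when $\beta^2k$ is at most a small constant times $n$. Conditionally, for polylogarithmic $\beta$, it admits no $O((m/k)^{1-\delta})$ worst-case update time. The latter holds for polylogarithmic $k$ and polynomial preprocessing under the Orthogonal Vectors hypothesis. It holds for $k=\lceil n^\kappa\rceil$, $\kappa<1/2$, and almost-linear preprocessing under the Hitting Set hypothesis. Both hypotheses are taken in dimension $\log^{3/2}N$.

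For sufficiently large polylogarithmic $\beta$, separate algorithms match the two bounds with ratio $1+\epsilon$. At ratio $2^z+\epsilon$, the bounds drop to $\tilde O(n)$ bits and $n^{o(1)}$ worst-case time. Amortized time has no such threshold: we achieve ratio $1+\epsilon$ in $m^{1+o(1)}$ total time, and only $O(\epsilon^{-1}k\log n)$ vertices ever become centers. An example shows that this number is optimal in general.

## 1 Introduction

Center-based clustering summarizes a data set by a few representatives. In the $(k,z)$-clustering problem on a weighted undirected graph, these are $k$ vertices, and every vertex pays the $z$-th power of its distance to the nearest one. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. In a static graph, a constant-factor approximation can be computed in near-linear time [Tho05, FNRS26].

**Incremental graphs.** The study of center-based clustering under edge updates began with $k$-center [CFGNS24]. Cruciani, Forster, and Skarlatos [CFS26] then treated $(k,z)$-clustering under edge insertions. Their central theorem maintains an $(O(1),O(\log^3n\log nW))$-bicriteria solution in $n^{o(1)}$ amortized time, where $W$ is the maximum edge weight. A second stage reduces the solution to $k$ centers.

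Their bicriteria algorithm adapts the sampling scheme of Mettu and Plaxton [MP04], and its proven ratio exceeds $2^z$. It stores the whole graph, and a single insertion can trigger a global rebuild. In the static setting, a logarithmic factor more centers already gives ratio $1+\epsilon$ [LV92, You00].

**Related bounds.** Worst-case update bounds are known for clustering under point updates [Fan26]. In graphs, approximate closeness centralities, and hence a $1$-median, can be maintained in polynomial worst-case update time [BN19]. Lower bounds are known for dynamic diameter and radius [AHRVW19] and for distances in edge streams [FKMSZ08]. They concern algorithms that report a value. A bicriteria algorithm reports only a set, and its spare centers let it cover many possible answers at once. We know of no earlier lower bound for such algorithms under edge updates.

> Which approximation ratios can a bicriteria algorithm achieve under edge insertions, and at what cost in time and memory?

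### 1.1 Our Contributions

Throughout, $z\ge1$ and $\epsilon,\delta\in(0,1)$ are constants, weights are polynomially bounded, and the adversary is oblivious. Our first two theorems apply to randomized algorithms that are correct with probability $2/3$ at each fixed time. They hold even when all weights are bounded by a constant depending on $z$ and $\epsilon$.

**Theorem 1.1 (memory).** There is a constant $c_1=c_1(z,\epsilon)>0$ with the following property. If $\beta\ge1$ and $\beta^2k\le c_1n$, then every incremental algorithm that maintains a $(2^z-\epsilon,\beta)$-bicriteria solution uses $\Omega(n^2/(\beta^4k))$ bits of memory.

The next theorem uses the hypotheses OV and $\mathrm{HS}(c)$ of Definition 3.4. The usual logarithmic-dimension Orthogonal Vectors and Hitting Set conjectures imply OV and $\mathrm{HS}(1)$, respectively. For $c>1$, $\mathrm{HS}(c)$ is a stronger, unbalanced variant.

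**Theorem 1.2 (worst-case time).** In each of the following settings, no incremental algorithm with preprocessing time $O(m^a)$ maintains a $(2^z-\epsilon,\beta)$-bicriteria solution in worst-case update time $O((m/k)^{1-\delta})$.

1. OV holds, $\beta k\le2^{(\log n)^{1/4}}$, and $a\ge1$ is any constant.
2. $\mathrm{HS}(c)$ holds, $\beta\le2^{(\log n)^{1/4}}$, and $k=\lceil n^\kappa\rceil$, where the constants satisfy $0\le\kappa<1$ and $1\le a<(1-\kappa)(c+1)$.

Thus $\mathrm{HS}(1)$ covers every $\kappa<1/2$ with almost-linear preprocessing. Assuming $\mathrm{HS}(c)$ for all $c$ covers every $\kappa<1$ with any polynomial preprocessing. In both theorems, neither the ratio $2^z$ nor the exponent of $k$ can be improved.

**Theorem 1.3 (matching algorithms).** For every $k$, there are randomized incremental algorithms that maintain with high probability:

1. a $(2^z+\epsilon,\operatorname{polylog}n)$-bicriteria solution in $n^{o(1)}$ worst-case update time;
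2. a $(2^z+\epsilon,\operatorname{polylog}n)$-bicriteria solution in $\tilde O(n)$ bits;
3. a $(1+\epsilon,\operatorname{polylog}n)$-bicriteria solution in $\tilde O(m/k)$ worst-case update time;
4. a $(1+\epsilon,\operatorname{polylog}n)$-bicriteria solution in $\tilde O(n^2/k)$ bits.

The first and third have preprocessing time $m^{1+o(1)}$. The other two run in polynomial time.

If amortization and unrestricted memory are allowed, both parameters of the bicriteria theorem of [CFS26] can be improved.

**Theorem 1.4 (amortized time).** For every $k$, there is a randomized incremental algorithm that, with high probability, maintains a $(1+\epsilon,O(\epsilon^{-1}\log n))$-bicriteria solution and assignment in $m^{1+o(1)}$ total time. It never closes a center.

Conversely, let $\epsilon\le1/8$, let $n$ be sufficiently large, and let $k\le n^{0.9}$ divide $n$. On some insertion sequence with $W\le n$, every sequence of solutions of ratio $1+\epsilon$ uses $\Omega(\epsilon^{-1}k\log n)$ distinct centers.

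**Scope of the results.** Our lower bounds include the case $\beta=1$. Our algorithms all use extra centers, so they do not replace the second stage of [CFS26]. Theorem 1.3 is stated for sets of centers, without an assignment. We leave open the ratio exactly $2^z$ and the exact trade-off for polynomially large $\beta$.

**Comparison with static hardness.** The ratios $2$ and $4$ also appear in the NP-hardness of clustering with centers in a continuous space [CKL21]. Here the barrier comes from the updates, since the static problem can be solved with ratio $1+\epsilon$ in near-linear time (Corollary 5.4).

### 1.2 Structure of the Paper

Section 2 outlines the ideas, and Section 3 fixes the model and the cited tools. Section 4 proves Theorems 1.1 and 1.2. Section 5 proves Theorem 1.4, and Section 6 proves Theorem 1.3.

## 2 Technical Overview

### 2.1 Lower Bounds

Suppose that many heavy vertices, called anchors, are at distance about $D$ from one hidden vertex. Any anchor serves the others at distance about $2D$. If every other vertex is closer than $2D$ to only a tiny fraction of the anchors, spare centers do not help. An algorithm with ratio below $2^z$ must then reveal the hidden vertex.

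For the memory bound, the hidden vertex encodes an entry of a random table. For the time bound, it encodes a vector orthogonal to a query. The second encoding is the distributed PCP of Abboud, Rubinstein, and Williams [ARW17], which is built on a protocol of Aaronson and Wigderson [AW09].

Large $k$ causes a further difficulty. An algorithm may ignore any small fraction of the $k$ clusters, so a reduction with a single witness learns nothing. We instead ask $k$ queries that all have witnesses, recover a constant fraction of these, and repeat. This is why we use Hitting Set. Rohatgi [Roh19] used that hypothesis in a related way for Earth Mover Distance.

### 2.2 Algorithms

For ratio $1+\epsilon$, we run the greedy algorithm (cf. [LV92, You00]) on $\tilde O(k)$ sampled vertices. Maintaining all distances from the samples would take about $km$ time. However, a sample only needs the vertices that are closer than its nearest center. If we open the endpoints of $\tilde O(k)$ random edges, these vertices touch only $\tilde O(m/k)$ edges, as with the bunches of Thorup and Zwick [TZ05].

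For worst-case time, we use the fact that $u$ new edges help no more than $2u$ extra centers. Hence a weighted sample of size $\tilde O(k+u)$ stays representative for $u$ insertions. We keep such a sample for each $u=k,2k,4k,\ldots$ and rebuild each from the next larger one, in the spirit of [BS80]. Rebuilding combines the peeling of [MP04], size estimation by sampling [Coh97], and sensitivity sampling [LS10]. Errors in the distance estimates increase the sample size but do not affect the ratio.

## 3 Preliminaries

The graph $G=(V,E,w)$ is simple, undirected, and initially connected. Its weights are integers in $[1,W]$, where $W\le n^{O(1)}$, and we assume $k<n$. We write $G_t$ and $\operatorname{dist}_t$ for the graph and its distances after $t$ insertions. The number of edges $m$ is the current one in worst-case bounds and the final one in total time bounds. Logarithms are binary, and $x^+=\max(x,0)$.

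**Definition 3.1.** Let $\operatorname{cost}_t(S)=\sum_{v\in V}\operatorname{dist}_t(v,S)^z$ and $\mathrm{OPT}=\mathrm{OPT}_k(G_t)=\min_{|C|\le k}\operatorname{cost}_t(C)$. An *$(\alpha,\beta)$-bicriteria solution* is a set $S\subseteq V$ with $|S|\le\beta k$ and $\operatorname{cost}_t(S)\le\alpha\,\mathrm{OPT}$. A corresponding *assignment* is a map $\sigma:V\to S$ with $\sum_v\operatorname{dist}_t(v,\sigma(v))^z\le\alpha\,\mathrm{OPT}$.

Algorithms run on a word RAM, and a maintained solution can be listed in time linear in its size. In memory bounds, all edges arrive one at a time, and an edge that was not stored cannot be read again.

**Observation 3.2.** Let $\tau\le t$, and let $X$ be the set of endpoints of the edges in $G_t$ but not in $G_\tau$. Then $\operatorname{dist}_\tau(v,C\cup X)\le\operatorname{dist}_t(v,C)$ for all $v$ and $C$.

*Proof.* Follow a shortest path from $v$ to $C$ in $G_t$, and stop before its first new edge. ∎

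**Lemma 3.3 (cited data structures).**

1. [Liu25] For every constant $\eta>0$, a deterministic algorithm explicitly maintains $(1+\eta)$-approximate distances from a source under $m$ edge insertions. It reports all changes and takes $m^{1+o(1)}\log W$ total time.
2. [HLS24, Theorem 1.3] There is a constant $c>0$ such that, for $1/\log^cn\le\zeta\le1$, there is a deterministic fully dynamic $2^{\operatorname{poly}(1/\zeta)}$-approximate distance oracle. It has $O(m^{1+\zeta})$ initialization time, $O(n^\zeta)$ worst-case update time, and $O(\zeta^{-4}\log\log n)$ query time.

Neither structure underestimates distances.

**Definition 3.4.** Let $A,B\subseteq\{0,1\}^d$ with $|B|=N$ and $d=\lceil\log^{3/2}N\rceil$. A *witness* for $x\in A$ is a vector $y\in B$ with $\langle x,y\rangle=0$. The following hypotheses concern bounded-error randomized algorithms.

- **OV:** For $|A|=N$, one cannot decide in time $N^{2-\Omega(1)}$ whether some $x\in A$ has a witness.
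- **$\mathrm{HS}(c)$**, for a constant $c\ge1$: For $|A|=\lceil N^c\rceil$, one cannot decide in time $N^{c+1-\Omega(1)}$ whether every $x\in A$ has a witness.

The usual conjectures [Wil05, AVW16] assert quadratic hardness already in every dimension $\omega(\log N)$. The 3SUM and APSP hypotheses were recently refuted [AV26], and refutations of ETH, and hence of fixed-width SETH, have been reported (see [MIT26]). We use none of these. To our knowledge, the hypotheses of Definition 3.4 remain open. Only Theorem 1.2 depends on them.

## 4 Lower Bounds Below the Ratio $2^z$

Fix $\theta=\epsilon/2^{z+2}$, $c_0=\theta/4^{z+1}$, and an integer $D\ge3$ with $(1+3/D)^z\le1+\theta$.

### 4.1 Forcing an Algorithm to Reveal Hidden Vertices

Two vertices are *near* if their distance is less than $2D$.

**Definition 4.1.** A *gadget with gap $g$* is a weighted graph with $q$ distinguished *anchors* and a set $R$ of non-anchor *revealing* vertices, such that:

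1. some vertex is within distance $D+2$ of all anchors, and
2. every vertex outside $R$ is near at most $q/g$ anchors.

**The assembly.** Take $k$ disjoint graphs, each with $h$ vertices of which $q$ are anchors, and let $n\ge kh/c_0$. Let $M$ be the largest integer with $k(h+qM)+1\le n$. Attach $M$ new *leaves* to each anchor by edges of weight $1$. Add a *hub*, and add padding vertices until there are $n$ vertices. Join the hub to every other non-leaf vertex by an edge of weight $2D$. The resulting graph is connected, whatever edges the $k$ graphs contain.

**Lemma 4.2.** In an assembly of $k$ gadgets with gap $g\ge\beta/\theta$, every $(2^z-\epsilon,\beta)$-bicriteria solution contains a revealing vertex of at least $\theta k$ gadgets.

*Proof.* The hub and the padding account for at most $kq$ vertices. So there are at most $2kh\le2c_0n$ non-leaves, and the number of leaves is $Q=kqM\ge n/2$.

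In each gadget, open the vertex given by property 1. Then every leaf is within $D+3$ of a center, and every other vertex is within $4D$. Therefore
$$\mathrm{OPT}\le Q(D+3)^z+2c_0n(4D)^z\le(1+2\theta)\,QD^z.$$

Suppose that $|S|\le\beta k$ and that $S$ contains revealing vertices of fewer than $\theta k$ gadgets. Paths shorter than $2D$ avoid the hub, and a leaf is near only those anchors that its own anchor is near. By property 2, the number of anchors near $S$ is less than
$$\theta kq+\beta k\cdot q/g\le2\theta kq.$$
The leaves of all other anchors are at distance at least $2D$ from $S$. Hence
$$\frac{\operatorname{cost}(S)}{\mathrm{OPT}}>2^z\,\frac{1-2\theta}{1+2\theta}\ge2^z(1-4\theta)=2^z-\epsilon.\qquad∎$$

### 4.2 Lower Bound on the Memory

Let $q=\lceil\beta/\theta\rceil$, $T=\lceil8e\beta/\theta\rceil$, and $s=\lfloor c_0n/(4qTk)\rfloor$. If $c_1$ is small enough, then $s\ge1$ and $s=\Omega(n/(\beta^2k))$.

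**The table gadget.** Let $X\in[T]^{s\times s}$ be a table. For all $j\in[q]$, $b\in[T]$, and $u,v\in[s]$, create an anchor $a_j$ and vertices $f_b$, $\ell_{j,u}$, and $r_{j,b,v}$. This gives at most $4qTs\le c_0n/k$ vertices. There are two kinds of edges.

- The *table edges* have weight $D$. They join $\ell_{j,u}$ to $r_{j,X_{uv},v}$, for all $j,u,v$.
- The *query edges* for a position $(u,v)$ have weight $1$. They join $a_j$ to $\ell_{j,u}$ and $f_b$ to $r_{j,b,v}$, for all $j,b$. They do not depend on $X$.

**Lemma 4.3.** Insert the query edges for $(u,v)$, and let $b=X_{uv}$. The result is a gadget with gap $q$ and revealing set $R=\{f_b\}\cup\{r_{j,b,v}:j\in[q]\}$.

*Proof.* The path $a_j,\ell_{j,u},r_{j,b,v},f_b$ has length $D+2$. A path shorter than $2D$ uses at most one table edge. So the only vertices near $a_j$ outside $R$ are $a_j$, $\ell_{j,u}$, and the vertices $r_{j,X_{uv'},v'}$ with $v'\ne v$. All of these carry the index $j$. Hence a vertex outside $R$ is near at most one anchor. ∎

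**Proof of Theorem 1.1.** Draw $k$ independent uniformly random tables. Feed the algorithm their assembly without query edges, and let $Z$ be its memory state. Then choose $(u,v)$ uniformly at random and insert its query edges in all gadgets.

By averaging, we may fix the random bits of the algorithm so that it succeeds with probability at least $2/3$. Let $p_{uv}$ be the success probability given $(u,v)$. Let $Y_{uv}\in[T]^k$ list the $k$ table entries at position $(u,v)$.

The output $S$ is determined by $Z$ and $(u,v)$. Say that a vertex $f_b$ or $r_{j,b,v}$ of the $i$-th gadget *names* the pair $(i,b)$. On success, $S$ names at most $\beta k$ pairs. By Lemmas 4.2 and 4.3, at least $\rho=\lceil\theta k\rceil$ of them agree with $Y_{uv}$. For a given $S$, the number of vectors in $[T]^k$ with this property is at most
$$\binom{\lfloor\beta k\rfloor}{\rho}T^{k-\rho}\le\Big(\frac{e\beta}{\theta T}\Big)^\rho T^k\le8^{-\rho}\,T^k.$$

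Conditioning on the indicator of success gives the entropy bound
$$H(Y_{uv}\mid Z)\le1+k\log T-3\rho\,p_{uv}.$$
The vectors $Y_{uv}$ are independent and uniform, so
$$H(Z)\ge\sum_{u,v}I(Y_{uv};Z)\ge\sum_{u,v}(3\rho\,p_{uv}-1)\ge s^2(2\rho-1)\ge\theta ks^2=\Omega\Big(\frac{n^2}{\beta^4k}\Big).\qquad∎$$

### 4.3 Lower Bound on the Worst-Case Update Time

The next lemma is the construction of [ARW17, AW09] with our parameters. We include its proof for completeness.

**Lemma 4.4.** Let $B\subseteq\{0,1\}^d$ with $|B|=N$ and $d=O(\log^{3/2}N)$. In time $N^{1+o(1)}$, one can build a graph with $q=N^{o(1)}$ anchors in which some non-anchor vertices are labeled by vectors of $B$.

For every $x\in\{0,1\}^d$, one can compute $q$ *query edges* in time $N^{o(1)}$. If $x$ has a witness, inserting these edges yields a gadget with gap $2^{(\log N)^{0.3}}$. Its revealing vertices are those labeled by witnesses of $x$.

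*Proof.* Let $b=\lceil\log^{0.6}N\rceil$, $\ell=\max(b,\lceil d/b\rceil)$, and $r=\lceil\log^{0.3}N\rceil$. Choose a prime $p\in[4\ell,8\ell]$.

Pad each vector $x$ with zeros and arrange it in $b$ rows of length $\ell$. Let $x_i$ be the polynomial over $\mathbb F_p$ of degree less than $\ell$ whose values at $1,\ldots,\ell$ form row $i$. Put $\Pi_{x,y}=\sum_{i=1}^bx_iy_i$. Call a polynomial *valid* if it has degree at most $2\ell-2$ and vanishes at $1,\ldots,\ell$. Since $p>b$, the polynomial $\Pi_{x,y}$ is valid exactly when $\langle x,y\rangle=0$.

The graph has three kinds of vertices:

- an anchor $a_j$ for each $j=(j_1,\ldots,j_r)\in\mathbb F_p^r$, so that $q=p^r$;
- a *port* $(j,\mu)$ for each $j$ and each $\mu\in\mathbb F_p^{b\times r}$;
- a *candidate* $(y,\Psi)$, labeled $y$, for each $y\in B$ and each valid $\Psi$.

Join $(j,\mu)$ to $(y,\Psi)$ by an edge of weight $D$ if
$$\sum_{i=1}^b\mu_{i,s}\,y_i(j_s)=\Psi(j_s)\quad\text{for all }s\in[r].$$
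Both $\ell$ and $r(b+1)$ are $O(\log^{0.9}N)$, and $\log p=O(\log\log N)$. So there are $N^{o(1)}$ ports and $N^{1+o(1)}$ candidates.

The query edges for $x$ have weight $1$. They join each $a_j$ to the port $(j,\mu)$ with $\mu_{i,s}=x_i(j_s)$. The vertices near $a_j$ are then $a_j$ itself, this port, and the candidates $(y,\Psi)$ for which $\Psi$ and $\Pi_{x,y}$ agree at $j_1,\ldots,j_r$.

If $y$ is a witness, then $(y,\Pi_{x,y})$ is at distance $D+1$ from all anchors. If $y$ is not a witness, every valid $\Psi$ differs from $\Pi_{x,y}$, so the two agree at fewer than $p/2$ points. Hence $(y,\Psi)$ is near at most $q/2^r$ anchors. Finally, each anchor and each port is near at most one anchor, and $1\le q/2^r$. ∎

**Processing a batch.** Suppose that an algorithm contradicting Theorem 1.2 exists. We let it preprocess an assembly of copies of the graph from Lemma 4.4. A *batch* consists of one query vector for each copy. To process a batch, we do the following.

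1. Insert the query edges, logging all memory writes.
2. List the solution. For each labeled vertex in it, test whether the label is a witness for the query of its copy.
3. Undo the logged writes.

The worst-case update bound controls steps 1 and 3. If a batch is chosen independently of the preprocessing, its processing is a legitimate run against an oblivious adversary.

**Proof of Theorem 1.2.** *Part 1.* Since $\mathrm{OPT}_k\le\mathrm{OPT}_1$, the output is a $(2^z-\epsilon,\beta k)$-bicriteria solution for one center. Split $B$ into $O(N/N')$ parts of size $N'=\lceil N^{1/a}\rceil$, allowing overlap.

For each part, preprocess the assembly of a single copy with $n=\lceil h/c_0\rceil$. Process each $x\in A$ as a batch, and accept if a witness is found. For large $N$, the gap $2^{(\log N')^{0.3}}$ exceeds $\beta k/\theta$. So if some $x$ has a witness, Lemma 4.2 shows that we find one with probability at least $2/3$. The total time is
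$$\frac N{N'}\Big(N'^{\,a+o(1)}+N\cdot N'^{\,1-\delta+o(1)}\Big)\le N^{2-\delta/a+o(1)},$$
which contradicts OV.

*Part 2.* Let $h=N^{1+o(1)}$ be the number of vertices of the graph built from all of $B$. Put $n=\lceil(2h/c_0)^{1/(1-\kappa)}\rceil$ and $k=\lceil n^\kappa\rceil$. Then $h/c_0\le n/k=O(h)$. So the assembly of $k$ copies exists, and it satisfies
$$m/k=N^{1+o(1)}\qquad\text{and}\qquad m=N^{1/(1-\kappa)+o(1)}.$$
Since $\log n=O(\log N)$, the gap exceeds $\beta/\theta$ for large $N$.

Let $U$ be the set of vectors of $A$ for which no witness has been found. In one *round*, we split $U$ into batches of size $k$ and fewer than $k$ leftover vectors. We search for witnesses of the leftover vectors by brute force. We then preprocess the assembly with fresh randomness and process all batches. We run $O(\log N)$ rounds and accept if $U$ becomes empty.

If some vector has no witness, we never accept. Otherwise, every batch produces an assembly of gadgets. By Lemma 4.2, it yields witnesses for at least $\theta k$ of its vectors with probability at least $2/3$. Each round therefore multiplies the expected size of $U$ by at most $1-2\theta/3$, and we accept with high probability.

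A round spends $N^{a/(1-\kappa)+o(1)}$ time on preprocessing and brute force. It spends at most
$$\frac{|A|}{k}\Big(kq\cdot N^{1-\delta+o(1)}+\beta k\cdot N^{o(1)}\Big)=N^{c+1-\delta+o(1)}$$
on the batches. Since $a/(1-\kappa)<c+1$, this contradicts $\mathrm{HS}(c)$. ∎

The same proof applies to the *amortized* update time of *fully dynamic* algorithms. In step 3, we simply delete the query edges.

## 5 Ratio $1+\epsilon$ in Almost-Linear Total Time

Let $\eta=\epsilon/(50z)$. To *round* a positive number means to round it up to a power of $1+\eta$. Zero is left unchanged.

### 5.1 The Incremental Algorithm

**Random centers.** Number the edges in order of arrival, starting with the initial ones. The $i$-th edge is *marked* independently with probability $\min(1,k/i)$. When a marked edge arrives, we first add both of its endpoints to the solution $S$. Let $Y_t$ be the set of endpoints of marked edges of $G_t$. With high probability, $|Y_t|=O(k\log n)$ for all $t$.

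**State of a phase.** The algorithm runs in phases. A phase starts from the current solution $S_0$. It computes the rounded distance $b(v)$ from every vertex $v$ to $S_0$ and sets $\Gamma=\sum_vb(v)^z$. If $\Gamma=0$, we keep $S=V$ and the identity assignment forever.

Otherwise, we draw $K=\Theta(\eta^{-3}k\log n)$ independent *samples*, choosing $v$ with probability $b(v)^z/\Gamma$. Each sample $x$ has *labels* $e(x,v)$, which are initially infinite and are stored only when finite. Its *radius* is
$$\rho(x)=\min\Big(b(x),\ \min_{v\in S}e(x,v)\Big).$$
With sums ranging over the samples, we maintain
$$\Phi=\frac1K\sum_x\frac{\rho(x)^z}{b(x)^z}\qquad\text{and}\qquad\operatorname{gain}(v)=\frac1K\sum_x\frac{\big(\rho(x)^z-e(x,v)^z\big)^+}{b(x)^z}.$$

**Searches.** Each sample $x$ with $\rho(x)>0$ runs Lemma 3.3(1) from $x$ on a subgraph that initially has no edges. Whenever the rounded estimate of a vertex $v$ is below $\rho(x)$, we call $v$ *reached*, and we lower $e(x,v)$ to this value if it is smaller. All present and future edges at reached vertices are added to the subgraph, one at a time, by a fixed deterministic rule.

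As soon as $\rho(x)$ decreases, the search is abandoned and restarted with the new radius. The labels are kept. Each search allocates its data structure by doubling, so its time is almost linear in the number of edges it adds.

**Handling an insertion.** After each insertion, and at the start of each phase, we do the following.

1. Advance the searches, and open any vertex of gain at least $\eta/k$, updating the radii after each opening. Continue until no such vertex and no pending search step remains.
2. If $\Phi\le1/4$, start a new phase.
3. Otherwise, recompute $\sigma$ as an exact nearest-center assignment if this has not been done in this phase, or if $\Phi$ has dropped by at least $\eta$ since it was last done.

### 5.2 Analysis of the Incremental Algorithm

Within a phase, $\Phi$ starts at $1$ and never increases. Each opening in step 1 lowers it by at least $\eta/k$. So step 1 opens at most $k/\eta$ vertices per phase.

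**Lemma 5.1.** After step 1 at time $t$, every sample $x$ and every vertex $v$ satisfy
$$e(x,v)\ge\operatorname{dist}_t(x,v)\qquad\text{and}\qquad\min(\rho(x),e(x,v))\le(1+\eta)^2\operatorname{dist}_t(x,v).$$

*Proof.* Labels come from distance estimates in subgraphs of $G_t$, which gives the first inequality. For the second, assume $(1+\eta)^2\operatorname{dist}_t(x,v)<\rho(x)$. By induction along a shortest path from $x$ to $v$, the current search has reached every vertex of the path and contains its edges. Approximation and rounding each lose a factor of at most $1+\eta$. ∎

**Lemma 5.2.** With high probability, after every execution of step 1,
$$\operatorname{cost}_t(S)\le\Gamma(\Phi+\eta)\qquad\text{and}\qquad\Phi-\eta\le(1+\eta)^{2z}\Big(\frac{\mathrm{OPT}}\Gamma+\eta\Big).$$

*Proof.* Condition on all marks and on the earlier phases. For a time $t$ not before the start of the phase and a set $C$ with $|C|\le k/\eta$, define
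$$F_t(C)=\frac1K\sum_x\frac{\operatorname{dist}_t(x,S_0\cup Y_t\cup C)^z}{b(x)^z}.$$
This is an average of independent variables in $[0,1]$ with mean $\operatorname{cost}_t(S_0\cup Y_t\cup C)/\Gamma$. There are $n^{O(k/\eta)}$ pairs $(t,C)$. By Hoeffding's inequality, with high probability all of these averages are within $\eta$ of their means.

For the first claim, let $C$ be the set opened by step 1 in this phase. Then $S=S_0\cup Y_t\cup C$. Since $\rho(x)\ge\operatorname{dist}_t(x,S)$, we have $F_t(C)\le\Phi$.

For the second claim, let $C^*$ be an optimal solution. Each of its at most $k$ vertices has gain below $\eta/k$, so
$$\Phi-\eta\le\frac1K\sum_x\frac{\min\big(\rho(x),\min_{v\in C^*}e(x,v)\big)^z}{b(x)^z}\le(1+\eta)^{2z}F_t(C^*).$$
The last step applies Lemma 5.1 to the vertices of $S\cup C^*$, using $\rho(x)\le e(x,v)$ for $v\in S$. Finally, $F_t(C^*)\le\mathrm{OPT}/\Gamma+\eta$. ∎

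**Lemma 5.3.** With high probability, every search adds $O((m/k)\log n)$ edges.

*Proof.* A search is abandoned as soon as a reached vertex belongs to $S$. Hence it never adds a marked edge.

Fix a source, a radius, and a starting time. If the corresponding search were never abandoned, it would add a sequence of edges that is determined by the insertions alone. These edges are marked independently, each with probability at least $k/m$. With high probability, the sequence is either shorter than the claimed bound or has a marked edge within that bound. A union bound over the polynomially many triples completes the proof. ∎

**Proof of the upper bound in Theorem 1.4.** When a phase ends, Lemma 5.2 bounds the next value of $\Gamma$ by $(1+\eta)^z(1/4+\eta)\Gamma\le\Gamma/2$. Every nonzero value of $\Gamma$ lies in $[1,n(2nW)^z]$. So there are $O(\log n)$ phases, and $|S|=O(\epsilon^{-1}k\log n)$.

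Once an insertion has been handled, we have $\Phi>1/4$. The cost of a fixed assignment never increases, so step 3 and Lemma 5.2 bound the cost of $\sigma$ by $\Gamma(\Phi+2\eta)\le(1+8\eta)\Gamma\Phi$. Since $(1+\eta)^{2z}\le2$, the same lemma gives
$$(1-12\eta)\Gamma\Phi\le\Gamma(\Phi-3\eta)\le(1+\eta)^{2z}\,\mathrm{OPT}.$$
The ratio is therefore at most $(1+\eta)^{2z}(1+8\eta)/(1-12\eta)\le e^{26z\eta}\le1+\epsilon$.

In one phase, each radius and each label takes $O(\eta^{-1}\log n)$ values. There are thus $\tilde O(k)$ searches, and by Lemma 5.3 they take $m^{1+o(1)}$ time together. They create $\tilde O(m)$ finite labels. The contribution of each label to a gain changes $\tilde O(1)$ times. Step 3 runs Dijkstra's algorithm $O(1/\eta)$ times per phase. The total time is $m^{1+o(1)}$. ∎

If no edges are inserted, each search can be a truncated run of Dijkstra's algorithm. The same analysis then gives the following.

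**Corollary 5.4.** In a static graph, a $(1+\epsilon,O(\epsilon^{-1}\log n))$-bicriteria solution can be computed with high probability in $\tilde O(m)$ time and space.

### 5.3 Lower Bound on the Number of Centers

**Proof of the lower bound in Theorem 1.4.** Let $J=\lfloor\ln n/(18\epsilon)\rfloor$ and $M=n/k-J$, so that $M/J\to\infty$. Define $w_J=\lceil1/\epsilon\rceil$ and $w_{j-1}=\lceil(1+8\epsilon)w_j\rceil$. Then $w_0\le(1+9\epsilon)^Jw_J\le n$ for large $n$.

Take $k$ copies of a graph with vertices $h_1,\ldots,h_J,v_1,\ldots,v_M$ and edges $h_jv_j$ of weight $1$. Connect the copies of $h_1$ by a path with edge weights $w_0$. In *stage* $j=1,\ldots,J$, and in each copy, join $h_j$ to every $v_i$ with $i\ne j$ by an edge of weight $w_j$. Stage 1 is part of the initial graph. After stage $j$, opening all copies of $h_j$ shows that
$$\mathrm{OPT}\le kw_j^z(M+2^zJ).$$

Let $S$ be the set of all centers ever used. It has ratio at most $1+\epsilon$ after every stage. Suppose that $|S|<kJ/2$. Then for some $j$, the set $S$ misses $\{h_j,v_j\}$ in at least half of the copies.

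Consider a vertex $v_i\notin S$ with $i>J$ after stage $j$. It is at distance at least $w_j$ from $S$. In a missed copy, a path from $v_i$ to $S$ either starts with an edge of weight at least $w_{j-1}$, or enters and leaves $\{h_j,v_j\}$ and has length at least $2w_j$. In both cases its length is at least $(1+8\epsilon)w_j$. Thus
$$\operatorname{cost}(S)\ge w_j^z\big((1+4\epsilon)k(M-J)-2|S|\big)>(1+\epsilon)\,\mathrm{OPT}$$
for large $n$, a contradiction. ∎

## 6 Matching the Lower Bounds

We access the graph through estimates $\operatorname{est}(v,Y)$ that satisfy
$$\operatorname{dist}(v,Y)\le\operatorname{est}(v,Y)\le\lambda\operatorname{dist}(v,Y),\qquad\lambda=O(\log n),$$
at the moment of the query.

To obtain them, apply Lemma 3.3(2) with $\zeta\to0$ slowly enough that the stretch is at most $\log n$. Temporarily join an extra vertex to $Y$ by edges of weight $1$. For $v\in Y$, return $0$. For $v\notin Y$, query the distance to the extra vertex, which is $\operatorname{dist}(v,Y)+1\le2\operatorname{dist}(v,Y)$. Each oracle operation takes $n^{o(1)}$ worst-case time.

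### 6.1 Shrinking a Weighted Set

Let $P\subseteq V$ carry positive integer weights $\mu$. For $f:V\to\mathbb R_{\ge0}$, write $P(f)=\sum_{v\in P}\mu(v)f(v)^z$.

**Procedure Shrink$(P,u)$.** Set $s=216u$ and $U=P$. While $U\ne\emptyset$, perform the following round.

1. Draw an odd number $\Theta(\log n)$ of independent sets $Y$. Each consists of $s$ independent draws from $U$, proportional to $\mu$.
2. For each $v\in U$, let $r(v)$ be the median of $\operatorname{est}(v,Y)$ over these sets.
3. Let $\nu$ be the least value for which $B=\{v\in U:r(v)\le\nu\}$ has weight at least $\mu(U)/2$.
4. Set $p(v)=\mu(v)/\mu(U)$ for all $v\in B$, and then remove $B$ from $U$.

Finally, let $\pi(v)$ be $\min(1,\,p(v)\,u\lambda^z\log^4n)$, rounded up to a power of two. The output $P'$ contains each $v\in P$ independently with probability $\pi(v)$, and gives it weight $\mu(v)/\pi(v)$.

If $\mu(P)\le n^{O(1)}$, there are $O(\log n)$ rounds. The procedure then uses $\tilde O(|P|+u)$ steps and oracle operations. The values $p(v)$ of one round sum to at most $1$, so $|P'|=\tilde O(u)$ with high probability.

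The next lemma allows edges to arrive while the procedure runs.

**Lemma 6.1.** Fix times $\tau\le t$ such that all queries are made between them, and assume $\mu(P)\le n^{O(1)}$. Let
$$\mathrm{opt}=\min_{C\subseteq V,\ |C|\le9u}P(\operatorname{dist}_\tau(\cdot,C)).$$
Let $f\ge0$ be a fixed function that is $1$-Lipschitz with respect to $\operatorname{dist}_t$ and satisfies $P(f)\ge\gamma\cdot\mathrm{opt}/u$ for a constant $\gamma>0$. Then, with high probability,
$$|P'(f)-P(f)|\le\frac{P(f)}{4\log n}.$$

*Proof.* We first show that each round has two properties with high probability.

*(i) For every $v\in U$, the vertices of $U$ within distance $r(v)$ of $v$ in $G_t$ have weight at least $\mu(U)/(10s)$.*

Let $\rho$ be the least radius at which this weight is attained. A set $Y$ contains a vertex at distance less than $\rho$ from $v$ with probability at most $1/10$. Since $\operatorname{est}(v,Y)\ge\operatorname{dist}_t(v,Y)$, a Chernoff bound gives $r(v)\ge\rho$.

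*(ii) We have $\nu^z\le8(2\lambda)^z\,\mathrm{opt}/\mu(U)$.*

Let $C$ attain $\mathrm{opt}$, and put $R=(8\,\mathrm{opt}/\mu(U))^{1/z}$. The vertices of $U$ farther than $R$ from $C$ in $G_\tau$ have weight at most $\mu(U)/8$. Group the others by their nearest center. The groups of weight below $\mu(U)/(72u)$ have total weight at most $\mu(U)/8$.

A set $Y$ misses a given remaining group with probability at most $e^{-3}$. Since $\operatorname{est}(v,Y)\le\lambda\operatorname{dist}_\tau(v,Y)$, with high probability every vertex in a remaining group has $r(v)\le2\lambda R$. These vertices carry at least three quarters of the weight, so $\nu\le2\lambda R$.

Now let $v$ be removed in this round. By (i), some vertex $y$ with $\operatorname{dist}_t(v,y)\le\nu$ satisfies $f(y)^z\le10sP(f)/\mu(U)$. Since $f(v)\le\nu+f(y)$, property (ii) gives
$$\mu(v)f(v)^z\le2^zp(v)\big(8(2\lambda)^z\,\mathrm{opt}+10sP(f)\big)=O(u\lambda^z)\,p(v)\,P(f).$$

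Condition on the rounds. Then $P'(f)$ is a sum of independent terms with total mean $P(f)$. Every term with $\pi(v)<1$ is at most $O(P(f)/\log^4n)$, and the other terms are deterministic. A Chernoff bound gives failure probability $e^{-\Omega(\log^2n)}$. ∎

### 6.2 The Algorithm with Ratio $2^z+\epsilon$

**State of the algorithm.** Let $L=\lceil\log(n/k)\rceil$ and $u_i=2^ik$. Each level $i\in\{0,\ldots,L\}$ *publishes* a weighted set. Level $L$ always publishes $V$ with unit weights. The solution is the set published by level $0$. Each level has its own distance oracle, which receives every insertion immediately.

**Schedule.** At every time $\tau$ divisible by $u_i$, level $i<L$ starts a *job*. The job runs Shrink$(P,u_i)$ on the set $P$ currently published by level $i+1$. Its work is spread evenly over the next $u_i$ insertions, and its output is published at time $\tau+u_i$. At any one time, sets are published before new jobs start. Preprocessing runs one complete job per level, from $L-1$ down to $0$.

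**Lemma 6.2.** With high probability, the solution always costs at most $(2^z+\epsilon)\mathrm{OPT}$.

*Proof.* Fix a time $t$ and a constant $\eta>0$ with $(2+\eta)^z\le2^z+\epsilon$. The solution at time $t$ is the end of a chain $V=P_L,P_{L-1},\ldots,P_0$. Here $P_i$ was computed from $P_{i+1}$ by a job that started at a time $\tau_i$ determined by $t$. All these jobs ended by time $t$, and
$$t-\tau_i<2(u_0+\cdots+u_i)<4u_i.$$
Shrink preserves total weight in expectation. By Markov's inequality, all total weights are $n^{O(1)}$ with high probability.

Let $C^*=\{c_1,\ldots,c_k\}$ be optimal in $G_t$, and let $O_j$ be the cluster of $c_j$. Put
$$\Delta_j=\Big(\frac1{|O_j|}\sum_{v\in O_j}\operatorname{dist}_t(v,c_j)^z\Big)^{1/z},\qquad\xi_j=\eta\Big(\frac{\mathrm{OPT}}{k|O_j|}\Big)^{1/z}.$$
We track the $1$-Lipschitz functions
$$f_0(v)=\operatorname{dist}_t(v,C^*),\qquad f_j(v)=\big(\Delta_j+\xi_j-\operatorname{dist}_t(v,c_j)\big)^+\quad(1\le j\le k).$$
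They do not depend on the random choices of the algorithm.

We have $P_L(f_0)=\mathrm{OPT}>0$. For $j\ge1$, apply Minkowski's inequality on $O_j$ to the pointwise bound $\Delta_j+\xi_j\le f_j(v)+\operatorname{dist}_t(v,c_j)$. This yields
$$P_L(f_j)\ge|O_j|\,\xi_j^z=\eta^z\,\mathrm{OPT}/k.$$

We claim that each step of the chain changes each of these $k+1$ values by a factor within $1\pm1/(4\log n)$. Since $L\le2\log n$, they then stay within a factor $2$ of their initial values.

Suppose that the claim holds for the steps leading to $P_{i+1}$. The edges inserted between $\tau_i$ and $t$ have fewer than $8u_i$ endpoints, and $k\le u_i$. By Observation 3.2, the job at level $i$ has
$$\mathrm{opt}\le P_{i+1}(f_0)\le2\,\mathrm{OPT}.$$
Also $P_{i+1}(f_j)\ge\eta^z\,\mathrm{OPT}/(2k)$ for $j\ge1$. So Lemma 6.1 applies to all $k+1$ functions with $\gamma=\eta^z/4$, which proves the claim.

In particular, $P_0(f_j)>0$ for every $j\ge1$. Hence $P_0$ contains a vertex within distance $\Delta_j+\xi_j$ of $c_j$. Every $v\in O_j$ is therefore within $\operatorname{dist}_t(v,c_j)+\Delta_j+\xi_j$ of $P_0$. By Minkowski's inequality,
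$$\operatorname{cost}_t(P_0)^{1/z}\le\mathrm{OPT}^{1/z}+\Big(\sum_j|O_j|\Delta_j^z\Big)^{1/z}+\Big(\sum_j|O_j|\xi_j^z\Big)^{1/z}=(2+\eta)\,\mathrm{OPT}^{1/z}.$$
A union bound over the at most $n^2$ times finishes the proof. ∎

### 6.3 Putting Everything Together

**Proof of Theorem 1.3.** We stop any computation that exceeds its time or size bound, and count this among the failure events.

*Part 1.* A job at level $i$ has an input of size $\tilde O(u_i)$ and is spread over $u_i$ insertions. So each insertion costs $\tilde O(1)$ steps and oracle operations over all levels, which is $n^{o(1)}$ time. Preprocessing takes $m^{1+o(1)}$ time. The solution has size $\tilde O(k)$, and Lemma 6.2 bounds its cost.

*Part 2.* Apart from its oracles, the same algorithm uses $\tilde O(n)$ bits. We replace the oracles by a streaming spanner, as in [FKMSZ08]. Group the edges by $\lfloor\log w(e)\rfloor$. Store an edge only if it closes no cycle of at most $2\lceil\log n\rceil$ edges with the stored edges of its group. By the girth bound, each group stores $O(n)$ edges. The stored graph has stretch $O(\log n)$, so Dijkstra's algorithm on it supplies the estimates.

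*Part 3.* If $5k\ge n$, output $V$. Otherwise, at every time $\tau$ divisible by $k$, start the algorithm of Corollary 5.4 on $G_\tau$ with parameter $5k$. Spread its work over the next $k$ insertions, using timestamps to ignore newer edges. Use its output $S$ during the following $k$ insertions. The first solution is computed during preprocessing. While $S$ is in use, at most $2k$ edges are new, so Observation 3.2 gives
$$\operatorname{cost}_t(S)\le\operatorname{cost}_\tau(S)\le(1+\epsilon)\,\mathrm{OPT}_{5k}(G_\tau)\le(1+\epsilon)\,\mathrm{OPT}_k(G_t).$$

*Part 4.* Store a subgraph $H$ consisting of a spanning tree and the $\lceil n/k\rceil$ lightest edges at each vertex, with ties broken by arrival. Let $R$ contain each vertex independently with probability $\min(1,\Theta(k\log n/n))$. With high probability, $|R|=O(k\log n)$, and at all times every vertex that has discarded an edge keeps an edge to $R$ among its lightest ones.

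Follow a shortest path in $G_t$ from a vertex $v$ to an optimal solution $C^*$. At the first edge missing from $H$, move to $R$ instead, along a stored edge that is no heavier. This shows that $\operatorname{dist}_H(v,C^*\cup R)\le\operatorname{dist}_t(v,C^*)$, and so
$$\mathrm{OPT}_{k+|R|}(H)\le\mathrm{OPT}_k(G_t).$$
After each insertion, apply Corollary 5.4 to $H$ with parameter $k+|R|$, or output $V$ if $k+|R|\ge n$. The output has $\tilde O(k)$ vertices and costs no more in $G_t$ than in $H$. The space used is $\tilde O(|E(H)|)=\tilde O(n^2/k)$. ∎
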